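# How Small Can Partitions Be? Lower Bounds and a Polylogarithmic Construction for Simple Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition, in Heckerman's sense, lets several diseases share one probability assessment for a feature. I ask how many sets a partition needs when a small, fixed inferential loss is tolerated. The true model is a simple Bayes model with $n$ diseases and $m$ binary features. The approximating model must also be simple Bayes, but its sets, probabilities, and prior are arbitrary. Sets are averaged over features, and loss is averaged over cases.

If every feature is observed and utilities are bounded, then $O(\log^2 n\,\log mn)$ sets suffice for every model, and some models require $\Omega(\min(n,\log m))$. Rounding guarantees only $O(\sqrt m)$. The improvement over rounding disappears under the logarithmic score, and also when accuracy is required under every sequential observation policy. In both cases the worst-case answer is $\Theta(\min(n,\sqrt m))$. Finally, for large even $n$ and $m\ge C\log n$, some models force the local knowledge maps of every accurate similarity network to have total size $\Omega(nm)$.

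# 1 Introduction

Heckerman (1991) introduced two devices for reducing the work of building a diagnostic knowledge base. A *similarity network* lists, for selected pairs of diseases, the features that discriminate each pair. A *partition* divides the diseases into sets, separately for each feature, so that one assessment serves a whole set. In the Pathfinder system, partitions reduced 74,854 assessments to 13,736.

The theory in that book is exact: two diseases share a set only if their probabilities are equal. Section 6.2.2 of the book proposes going further, by merging diseases whose probabilities are close and by omitting weak discriminators from the local maps. It leaves open whether diagnostic quality then degrades gracefully. In this paper, I determine how far these two heuristics can be taken for conditionally independent binary features.

## 1.1 Partitions and Inferential Loss

The table gives the number of sets per partition, up to constant factors, for a sufficiently small fixed loss. The lower bounds hold for worst-case models, however the sets, probabilities, and prior of the approximating simple Bayes model are chosen.

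| Evidence | Utility | Necessary | Sufficient |
|---|---|---|---|
| All features | Bounded | $\min(n,\log m)$ | $\min(n,\log^2 n\,\log mn)$ |
| All features | Logarithmic score | $\min(n,\sqrt m)$ | $\min(n,\sqrt m)$ |
| Every sequential policy | Bounded | $\min(n,\sqrt m)$ | $\min(n,\sqrt m)$ |

For $m\ge n$, the bounds in the first row are within a factor $O(\log^2 n)$. The second row has a sharper form. If $m\ge n^2$, then for some models a loss of at most $\varepsilon$ forces $(1-O(\sqrt\varepsilon))n$ sets, so partitions save almost nothing. The lower bounds for bounded utilities use the quadratic score.

## 1.2 Historical Background and Contributions

Geiger and Heckerman (1996) and Boutilier et al. (1996) developed the exact theory of asymmetric independence. Pradhan et al. (1996) and Chan and Darwiche (2002) studied the sensitivity of diagnoses to imprecise probabilities.

The closest work concerns quantization. Tschiatschek et al. (2013) bound the classification rate of networks with reduced-precision parameters. Chou et al. (2016) tie parameters by quantizing them, and bound the resulting error. Adler et al. (2022) give $k$-level quantizers with Kullback–Leibler loss of order $k^{-2}$. These bounds concern parameters that stay near their true values. That approach yields $O(\sqrt m)$ sets (Theorem 3.1, which is standard). I know of no better general upper bound, and of no lower bound that lets the shared values be chosen freely.

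The construction borrows several ideas:

- Clustering by random shifts, from Miller et al. (2013).
- Making an output replicable by correlated sampling, from Bun et al. (2023).
- The agreement formula for Gumbel sampling, as in Daliri et al. (2024).
- Diminishing returns of conditionally independent observations, as in Krause and Guestrin (2005).

Section 3.5 counts sign patterns in the manner of Alon et al. (1985).

## 1.3 Overview of the Paper

Section 2 gives definitions and an example. Section 3 proves the lower bounds, and Section 4 constructs small partitions. The proofs of the lemmas for the construction appear in Appendix A.

# 2 Definitions and a Simple Example

**Definition 2.1** *A* **simple Bayes model** *$P$ has a hypothesis variable $h\in\{1,\dots,n\}$ with positive prior $P(i)$, and binary features $x_1,\dots,x_m$ that are independent given $h$, with $p_{ij}=P(x_j=1\mid h=i)\in(0,1)$. Let $k_j$ be the number of distinct values among $p_{1j},\dots,p_{nj}$. The* **size** *of the model is $k(P)=\frac1m\sum_j k_j$.*

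The coarsest partition for feature $j$ has $k_j$ sets, so the model takes $m\,k(P)$ conditional assessments. We write $P_i$ for the law of $x$ given $h=i$, and $\mathbb E_i$ for expectation under it.

Throughout, $P$ is the gold standard. The knowledge base $Q$ is another simple Bayes model on the same hypotheses and features. Put $\theta_{ij}=\operatorname{logit}p_{ij}$ and $w_{ij}=\operatorname{logit}q_{ij}$. Then

$$Q(i\mid x)\propto\exp\Big(b_i+\sum_j w_{ij}x_j\Big).\tag{2.1}$$

Every real choice of $w$ and $b$ arises in this way: take $Q(i)\propto e^{b_i}\prod_j(1+e^{w_{ij}})$.

*Inferential loss* is the expected utility forfeited by acting on the posterior of $Q$ instead of that of $P$ (Heckerman, 1991, Section 5.5). We allow any set of alternatives, not only diagnoses.

**Definition 2.2** *With $x$ drawn from $P$, let*

$$\mathcal L_{\rm tv}=\mathbb E\,\mathrm{TV}\big(P(\cdot|x),Q(\cdot|x)\big),\qquad \mathcal L_{\rm quad}=\tfrac12\mathbb E\,\|P(\cdot|x)-Q(\cdot|x)\|_2^2,$$

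$$\mathcal L_{\log}=\mathbb E\,\mathrm{KL}\big(P(\cdot|x)\,\|\,Q(\cdot|x)\big).$$

For every utility function with values in $[0,1]$, the inferential loss is at most $2\mathcal L_{\rm tv}$. The loss $\mathcal L_{\rm quad}$ belongs to one such function, the quadratic score $u(i,a)=1-\frac12\|a-e_i\|_2^2$, where the alternative $a$ is a probability vector. The loss $\mathcal L_{\log}$ belongs to the logarithmic score $u(i,a)=\log a_i$. Pinsker's inequality gives $\mathcal L_{\rm tv}\le\sqrt{\mathcal L_{\log}/2}$.

An **observation policy** selects features one at a time, using past observations and coin flips, until it stops. Loss under a policy is defined as above, with both posteriors computed from the observed features. Unless a policy is mentioned, all features are observed.

**Definition 2.3** *Let $n\delta\le1$ and $m\delta^2\le1$. The* **ladder** *with step $\delta$ has a uniform prior and $\theta_{ij}=i\delta$.*

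The ladder shows informally what is at stake. With $\delta=1/\sqrt m$, adjacent diseases are just distinguishable, so it seems that every feature needs about $n$ values. But we can write $i$ in a fixed base and give each digit its own group of features. Each feature then needs only as many values as a digit has. Such a model makes gross errors at carries. A bounded utility forgives these errors if they are rare, and the logarithmic score does not.

# 3 Theory of Lower Bounds

## 3.1 Background

Logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\varepsilon_*>0$ is a sufficiently small absolute constant.

Let $\Phi(\theta)=\log(1+e^\theta)$, $\sigma=\Phi'$, and $v=\Phi''=\sigma(1-\sigma)$. Since $|v'|\le v$, we have $v(\theta+u)\ge e^{-|u|}v(\theta)$. For Bernoulli laws, Taylor's formula therefore gives

$$\mathrm{KL}\big(\sigma(\theta)\,\|\,\sigma(\theta+D)\big)=\Phi(\theta+D)-\Phi(\theta)-D\sigma(\theta)\ \ge\ v(\theta)\,\psi(|D|).\tag{3.1}$$

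Here $\psi(u)=u-1+e^{-u}$ is convex and increasing on $u\ge0$, and $\psi(u)\ge u^2/(2+u)$. The same divergence is at most $D^2/2$ times the maximum of $v$ between $\theta$ and $\theta+D$.

The *affinity* of two laws is $\sum_x\sqrt{P(x)P'(x)}=1-H^2(P,P')$. The Hellinger distance $H$ is a metric, $H^2$ is jointly convex, $\mathrm{TV}\le\sqrt2H$, and $H^2\le\mathrm{KL}/2$. For product laws, $H^2\le\sum_jH_j^2$, and the affinity is at most $\exp(-\sum_jH_j^2)$.

**Theorem 3.1 (Rounding)** *For every $P$ and integer $k\ge1$, some $Q$ with $k(Q)\le k$ has $\mathcal L_{\log}\le\pi^2m/k^2$ under every observation policy.*

**Proof:** Keep the prior. Divide $[0,\pi/2]$ into $k$ cells of width $\omega=\pi/(2k)$. Replace each $p=\sin^2a$ by $q=\sin^2b$, where $b$ is the midpoint of the cell of $a$. Then $\sin2b\ge2\omega/\pi$, so $\sin(a+b)\le\sin 2b+\omega/2\le2\sin2b$. Hence

$$\mathrm{KL}(p\|q)\le\frac{(p-q)^2}{q(1-q)}=\frac{4\sin^2(a-b)\sin^2(a+b)}{\sin^22b}\le4\omega^2.$$

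Thus $\mathrm{KL}(P\|Q)\le\pi^2m/k^2$. Data processing and the chain rule finish the proof. □

All the lower bounds examine pairs of hypotheses. Given a pair $(i,i')$ and a set $S$ of observed features, let $L=\log\big(P(i'|x_S)/P(i|x_S)\big)$. Let $L+Z$ be the same quantity for $Q$. The **error** $Z$ is affine in $x_S$, and the coefficient of $x_j$ is

$$a_j=(w_{i'j}-w_{ij})-(\theta_{i'j}-\theta_{ij}).$$

**Lemma 3.1** *Let $Z=b+\sum_ja_jx_j$, where the $x_j$ are independent Bernoulli variables with variances $v_j$.*

*a. If every $v_j\ge3/16$, then $\Pr(|Z|\ge\|a\|_2/10)\ge1/60$.*

*b. If $N$ indices have $|a_j|\ge\gamma$ and $v_j\ge v_0$, where $Nv_0\ge4$, then $\Pr(|Z|\ge\gamma\sqrt{Nv_0}/4)\ge1/22$.*

**Proof:** Take an independent copy $x'$, with value $Z'$, and let $J=\{j:x_j\ne x'_j\}$. Given $J$, the difference $Z-Z'$ is a sum of the $a_j$, $j\in J$, with independent random signs. By the Paley–Zygmund inequality, its magnitude is at least $\|a_J\|_2/2$ with probability at least $3/16$. Therefore

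$$\Pr(|Z|\ge t/4)\ge\tfrac3{32}\Pr(\|a_J\|_2\ge t).$$

Each $j$ lies in $J$ independently with probability $2v_j$. In case a, $\|a_J\|_2^2$ has mean at least $\frac38\|a\|_2^2$ and is at most $\|a\|_2^2$. So it is at least $\frac3{16}\|a\|_2^2$ with probability at least $3/16$. In case b, Chebyshev's inequality shows that $J$ contains at least $Nv_0$ of the $N$ indices with probability at least $1/2$. □

Suppose the prior of $P$ is uniform. Call $(i,i')$ **contested on** $S$ if $\mathbb E_i|L|\le C_0$ and the affinities on $S$ between $P_i$ and all the $P_y$ sum to at most $C_0$. Here $C_0$ is one absolute constant, large enough for the examples below.

**Lemma 3.2** *For each $\beta>0$ there is $\kappa>0$ such that the following hold for every pair contested on $S$, given $h=i$.*

*a. With probability at least $1-\beta$, both $P(i|x_S)$ and $P(i'|x_S)$ are at least $\kappa$.*

*b. If $|Z|\ge1/70$ on an event $\mathcal E$ of probability at least $2\beta$, then*

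$$\mathbb E_i\big[\mathbf 1_{\mathcal E}\|P(\cdot|x_S)-Q(\cdot|x_S)\|_2^2\big]\ge\beta(\kappa/300)^2.$$

**Proof:** We have $P(i|x_S)^{-1/2}\le\sum_y\sqrt{P_y(x_S)/P_i(x_S)}$, and the right side has mean at most $C_0$. Also $P(i'|x_S)=e^LP(i|x_S)$. Part a follows from Markov's inequality.

Suppose both posteriors are at least $\kappa$, and $Q$ changes each by less than $\kappa/300$. Then $|Z|<4/300<1/70$. This gives part b. □

## 3.2 Bounded Utilities

In the first example, each feature must express differences on many scales.

**Theorem 3.2 (Bounded utilities)** *For all $n,m\ge2$, there is a model $P$ with at most $n$ hypotheses and $m$ features such that every $Q$ with $\mathcal L_{\rm quad}\le\varepsilon_*$ has $k(Q)\ge c\min(n,\log m)$.*

**Proof:** Since $k(Q)\ge1$, we may assume $m\ge256$. Let $T=\min(\lfloor n/2\rfloor,\lfloor\log_{64}(m/4)\rfloor)$. For $1\le t\le T$, put $\delta_t=8^{-t}$ and $r_t=64^t/m\le1/4$. The hypotheses $(t,0)$ and $(t,1)$ have logits $\operatorname{logit}r_t$ and $\operatorname{logit}r_t+\delta_t$, respectively, in every feature. The prior is uniform.

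Each pair $((t,0),(t,1))$ is contested on the set of all features. Indeed, its feature probabilities lie in $[r_t,2r_t]$. Under $(t,0)$, the variance of $L$ and the magnitude of its mean are at most $m\delta_t^2r_t=1$. Members of pairs $t<t'$ have $H^2\ge r_{t'}/8$ in each feature, and so have affinity at most $\exp(-64^{t'}/8)$.

Call $(t,j)$ *accurate* if $w_{(t,1),j}-w_{(t,0),j}$ lies in $(\delta_t/2,3\delta_t/2)$. Fix $j$, and form a graph whose nodes are the $k_j$ weights of feature $j$. For each accurate $t$, join the two weights of pair $t$. This graph has no cycle. The longest edge of a cycle would have length above $\delta_t/2$ for some $t$, while the other edges would total less than $\frac32\delta_t(\frac18+\frac1{64}+\cdots)<\delta_t/2$. So feature $j$ is accurate for fewer than $k_j$ pairs.

Suppose $k(Q)\le T/4$. Then at least half of the pairs have $|a_j|\ge\delta_t/2$ in at least $m/2$ features. For such a pair, apply Lemma 3.1(b) with $v_0=3r_t/4$. It gives $|Z|\ge\sqrt{3/8}/8>1/70$ with probability at least $1/22$ under $(t,0)$. These hypotheses $(t,0)$ have total prior at least $1/4$, so Lemma 3.2(b) gives $\mathcal L_{\rm quad}\ge c$. □

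## 3.3 The Logarithmic Score

**Lemma 3.3** *If $w_1,\dots,w_n$ take $k$ distinct values and $\delta>0$, then $\sum_{i<n}|w_{i+1}-w_i-\delta|\ge(n-k)\delta$.*

**Proof:** Cut $\{1,\dots,n\}$ into intervals from the left, ending each interval at the last occurrence of its first value. The first values are distinct, so there are at most $k$ intervals. Within an interval of $r$ indices the increments sum to zero, so the interval contributes at least $(r-1)\delta$. □

**Theorem 3.3 (Logarithmic score)** *If $P$ is the ladder with $n$ hypotheses and step $\delta$, then every $Q$ satisfies*

$$\mathcal L_{\log}\ge c\,m\delta^2\,(1-k(Q)/n)^2.$$

*Consequently:*

*a. If $m\ge n^2$, some $P$ with $n$ hypotheses forces $k(Q)\ge(1-C\sqrt\varepsilon)n$ whenever $\mathcal L_{\log}\le\varepsilon$.*

*b. For all $n$, $m$, and $0<\varepsilon\le\varepsilon_*$, some $P$ with at most $n$ hypotheses forces $k(Q)\ge c\min(n,\sqrt{m/\varepsilon})$ whenever $\mathcal L_{\log}\le\varepsilon$.*

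**Proof:** Let $L_i$, $Z_i$, and $a^{(i)}$ refer to the pair $(i,i+1)$. Apply the chain rule to the disjoint pairs with $i$ odd, and again to those with $i$ even. Averaging the two bounds gives

$$\mathrm{KL}\big(P(\cdot|x)\|Q(\cdot|x)\big)\ge\tfrac12\sum_{i<n}P(i|x)\,\mathrm{KL}\big(\sigma(L_i)\|\sigma(L_i+Z_i)\big).$$

Under $P_i$, the variable $L_i$ has mean in $[-1/8,0]$ and variance at most $1/4$. So $|L_i|>6$ has probability below $1/120$. All feature variances are at least $v(1)>3/16$. By Lemma 3.1(a), with probability at least $1/120$ we have both $|L_i|\le6$ and $|Z_i|\ge\|a^{(i)}\|_2/10$. Equation 3.1 and Jensen's inequality now give

$$\mathcal L_{\log}\ge\frac cn\sum_{i<n}\psi\Big(\frac{\|a^{(i)}\|_2}{10}\Big)\ge c\,\psi\Big(\frac1{10n}\sum_{i<n}\|a^{(i)}\|_2\Big).$$

By Lemma 3.3, applied to each feature,

$$\sum_{i<n}\|a^{(i)}\|_2\ge m^{-1/2}\sum_{i<n}\|a^{(i)}\|_1\ge\delta\sqrt m\,(n-k(Q)).$$

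The main inequality follows because $\psi(u)\ge u^2/3$ on $[0,1]$.

For part a, take $\delta=1/\sqrt m$. For part b, take $\delta=C\sqrt{\varepsilon/m}$ with $C$ large, and use $n'=\min(n,\lfloor1/\delta\rfloor)$ hypotheses. Then $k(Q)\le n'/2$ implies $\mathcal L_{\log}>\varepsilon$. □

Part b matches Theorem 3.1 in all three parameters.

## 3.4 Sequential Diagnosis

Pathfinder's users choose which features to report, guided by the current differential diagnosis. A knowledge base that must serve every such user cannot improve on rounding by more than a constant factor in the worst case.

**Theorem 3.4 (Sequential diagnosis)** *For all $n$ and $m$, there is a model $P$ with at most $n$ hypotheses and $m$ features with the following property. If $\mathcal L_{\rm quad}\le\varepsilon_*$ under every observation policy, then $k(Q)\ge c\min(n,\sqrt m)$.*

**Proof:** Reduce $n$ to at most $\sqrt m$, and take the ladder with $\delta=1/\sqrt m$. Write $\theta_i=i\delta$. Suppose $k(Q)\le n/(16\cdot2001)$. Since $k(Q)\ge1$, this implies $1000\delta\le1$.

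Let $F$ be the first $\lfloor m/2\rfloor$ features. Every pair $(i,i+1)$ is contested on every $S\supseteq F$, since $\mathbb E_i|L|\le1$ and the affinity of $P_i$ and $P_y$ is at most $e^{-c(i-y)^2}$.

For $i<n$ and $j\notin F$, put $D_{ij}=w_{i+1,j}-w_{ij}$. Give $(i,j)$ type 1 if $|D_{ij}-\delta|>\delta/2$. Otherwise give it

- type 2 if $w_{ij}>\theta_i+1000\delta$,
- type 3 if $w_{ij}<\theta_i-1000\delta$, and
- type 0 in the remaining case.

One weight is within $1000\delta$ of at most 2001 of the $\theta_i$. So at most $nm/16$ entries have type 0, which is at most a quarter of all entries. Hence at least half of the $i<n$ have a set $J_i$ of at least $m/12$ features that share one nonzero type. Call these $i$ *bad*.

Fix a bad $i$. Let $Z_F$ and $Z_{F\cup J_i}$ be the errors for the pair $(i,i+1)$ on the indicated sets. We claim that, for every $x_F$,

$$|Z_F|\ge1/70\quad\text{or}\quad P_i\big(|Z_{F\cup J_i}|\ge1/70\bigm|x_F\big)\ge1/60.\tag{3.2}$$

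For type 1, the coefficients on $J_i$ have norm at least $(\delta/2)\sqrt{m/12}>1/7$, so Lemma 3.1(a) applies.

For types 2 and 3, the difference $Z_{F\cup J_i}-Z_F$ is a sum of independent terms, one for each $j\in J_i$. By the mean value theorem for $\Phi$, term $j$ has mean

$$D_{ij}\big(\sigma(\theta_i)-\sigma(\xi)\big)-\delta\big(\sigma(\theta_i)-\sigma(\xi')\big),$$

where $\xi\in[w_{ij},w_{i+1,j}]$ and $\xi'\in[\theta_i,\theta_{i+1}]$. We have $|\xi-\theta_i|\ge998\delta$, and $v\ge1/10$ on $[-1,2]$. So the first product has magnitude at least $49\delta^2$, with a sign fixed by the type. The second has magnitude at most $\delta^2/4$.

The sum therefore has a mean of magnitude at least 4, and variance at most $1/16$. Its magnitude exceeds 1 with probability above $1/2$, which proves Equation 3.2.

Now use the following policy. Observe $F$, draw $\hat\imath$ from $P(\cdot|x_F)$, and flip a fair coin. If the coin shows heads and $\hat\imath$ is bad, observe $J_{\hat\imath}$. Then stop.

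Given a bad $h=i$, consider the event that $\hat\imath=i$ and the final error has magnitude at least $1/70$. By Equation 3.2, its probability is at least $\mathbb E_iP(i|x_F)/120$, which is at least $c$ by Lemma 3.2(a). Split this event according to the coin, and apply Lemma 3.2(b) to the more probable part. Summing over the bad $i$ gives $\mathcal L_{\rm quad}\ge c$. □

## 3.5 Local Knowledge Maps

In a simple Bayes model $Q$, the local knowledge map for an edge $(i,i')$ contains exactly the features with $q_{ij}\ne q_{i'j}$. The **total size** of a similarity network is the sum, over its edges, of the numbers of these features. A tree has total size at most $nm$.

**Theorem 3.5 (Local knowledge maps)** *Let $n\ge C$ be even, and let $m\ge C\log n$. There is a model $P$ with $n$ hypotheses, $m$ features, and $k(P)\le6$ such that, for every $Q$ with $\mathcal L_{\rm quad}\le\varepsilon_*$, every similarity network for $Q$ with a connected similarity graph has total size at least $c\,nm$.*

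**Proof:** Let $T=n/2$ and $\delta=1/\sqrt m$. Choose words $z_1,\dots,z_T\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$; random words work. For a sign array $s\in\{\pm1\}^{T\times m}$, take a uniform prior and

$$\theta_{(t,0),j}=z_{tj},\qquad\theta_{(t,1),j}=z_{tj}+\delta s_{tj}.$$

Members of different pairs have affinity at most $e^{-cm}\le1/n$. Within a pair, $\mathbb E_{(t,0)}|L|\le1$. So every pair is contested.

Let $\hat s_{tj}\in\{-1,0,1\}$ be the sign of $w_{(t,1),j}-w_{(t,0),j}$. If $\hat s_{tj}\ne s_{tj}$, then $|a_j|\ge\delta$. A pair with $m/10$ such features has $\|a\|_2>1/7$, and contributes at least $c/n$ to the loss by Lemmas 3.1(a) and 3.2(b). So at most $T/10$ pairs are of this kind, and $\hat s$ agrees with $s$ in at least $4/5$ of the entries.

We now count the arrays $\hat s$ that can arise from networks of total size at most $\gamma nm$, where $\gamma$ is a small constant and $n\ge1/\gamma$. There are at most $n^n$ spanning trees. For each, there are at most $(e/\gamma)^{\gamma nm}$ ways to place features on its edges. These choices confine $w$ to a linear space of dimension at most $m+\gamma nm\le2\gamma nm$.

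On a space of dimension $d\le N$, a family of $N$ linear forms has at most $\sum_{r\le d}2^r\binom Nr\le(2eN/d)^d$ sign patterns. (This follows by induction on $N$, since a new form splits only the cells that its hyperplane meets, each into at most three.) With $N=nm/2$, the number of arrays is at most

$$\exp\big(n\log n+3\gamma\log(e/\gamma)\,nm\big).$$

By Hoeffding's inequality, each array agrees with a uniformly random $s$ in at least $4/5$ of the entries with probability at most $e^{-0.09nm}$. For $\gamma$ small and $C$ large, the union bound is below 1. So some $s$ has that much agreement with none of them. □

# 4 The Construction of Small Partitions

**Theorem 4.1 (Small partitions)** *Let $n\ge2$ and $0<\varepsilon\le1/2$. For every simple Bayes model $P$ with $n$ hypotheses and $m$ binary features, there is a simple Bayes model $Q$, in general with a different prior, such that $\mathcal L_{\rm tv}\le\varepsilon$ and*

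$$k(Q)\le C\,\varepsilon^{-3}\log^2(n/\varepsilon)\,\log(mn/\varepsilon).$$

## 4.1 Overview

The following informal argument may serve as a guide. Within a block of similar hypotheses, only the offsets of the logits from a common reference affect the posterior. We can round these offsets to a short list of values, the same list for all blocks.

It remains to identify the block by a score that is linear in $x$. We reserve a small random group of features for this purpose. That group faces the same problem on a coarser scale, so we recurse. A random choice of block boundaries makes errors at the boundaries rare. Finally, we merge all levels into one score by giving coarser levels overwhelming weight.

## 4.2 Preliminary Results

For a set $G$ of features, let $d_G(P_i,P_{i'})^2=\sum_{j\in G}H^2(p_{ij},p_{i'j})$. This $d_G$ satisfies the triangle inequality. A **grouping** $\mathcal A$ divides the hypotheses into blocks. Its **spread** is

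$$V(\mathcal A,G)=\mathbb E\,d_G(P_i,P_{i'})^2,$$

where $i$ is drawn from the prior, and $i'$ is drawn from the prior conditioned on the block of $i$.

**Lemma 4.1 (Rounding within blocks)** *Suppose every $P(i)\ge\mu$. Let $\eta,\gamma\in(0,1/2]$ and $B=\log(1/(\mu\eta^2))$. There is a set $\Lambda\subset[-B,B]$, depending only on $m,\mu,\eta,\gamma$, with $|\Lambda|\le C\eta^{-1}\log(m/(\mu\eta\gamma))$ and the following property. For every $\mathcal A$ and $G$, there is a simple Bayes model $R$ on $G$, with the prior of $P$, such that*

*a. $\operatorname{logit}r_{ij}=\phi_{ij}+\lambda_{ij}$, where $\lambda_{ij}\in\Lambda$ and $\phi_{ij}$ depends on $i$ only through its block;*

*b. $\sum_iP(i)\,d_G(P_i,R_i)^2\le C\big(\eta^2V(\mathcal A,G)+\gamma^2\big)$.*

**Lemma 4.2 (Stable centers)** *Let $A$ be a set of at most $n$ hypotheses, $n\ge2$. Suppose their product laws $R_y$ have logits that differ by at most $2B$ in each feature, where $B\ge1$. Let $\tau>0$ satisfy $\tau B\log n\le c$, and let the $g_y$ be independent standard Gumbel variables. Define*

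$$f_y(x)=\tau\log R_y(x)+g_y,\qquad y(i)=\arg\max_{y\in A}\ \mathbb E_{x\sim R_i}f_y(x).$$

*Then, for each $i\in A$,*

*a. $\mathbb E_g\,\mathrm{KL}(R_i\|R_{y(i)})\le\tau^{-1}\log n$;*

*b. over $g$ and $x\sim R_i$, we have $\Pr\big(\arg\max_{y\in A}f_y(x)\ne y(i)\big)\le C\sqrt{\tau B\log n}$.*

We call $y(i)$ the **center** of $i$. It need not equal $i$.

**Lemma 4.3 (Random groups)** *Let $0<\alpha\le1$. Independently put each feature in $G_s$ with probability $\alpha2^{-s}$ for $1\le s\le T$, and in $G_0$ otherwise. Let $\rho_1=8/\alpha$, and let $\rho_s=8$ for $s\ge2$.*

*a. For each $s\ge1$, there is a random variable $U_s$ with $\mathbb EU_s\le2\log n$ such that, for all $i,i'$,*

$$d_{G_{s-1}}(P_i,P_{i'})^2\le\rho_s\big(d_{G_s}(P_i,P_{i'})^2+U_s\big).$$

*b. The conditional mutual information $I(h;x\mid x_{G_0})$ has mean at most $\alpha\log n$.*

**Proofs:** See Appendix A.

## 4.3 The Construction

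We shall also use the following fact. If $P$ and $R$ are joint laws of a hypothesis and evidence $e$, then

$$\mathbb E_{e\sim P}\,\mathrm{TV}\big(P(\cdot|e),R(\cdot|e)\big)\le2\,\mathrm{TV}(P,R).\tag{4.1}$$

To see it, compare $P$ with the law $P(e)R(h|e)$ by way of $R$.

It suffices to achieve loss $C\varepsilon$ for all sufficiently small $\varepsilon$. Mixing the prior with the uniform prior, with weight $\varepsilon$, changes $P$ by at most $\varepsilon$ in total variation. It therefore changes the loss of any $Q$ by at most $C\varepsilon$. So we assume $P(i)\ge\mu=\varepsilon/n$. Put

$$\ell=\log(n/\varepsilon),\qquad\alpha=\varepsilon^2/\ell,\qquad T=1+\lceil\log_2m\rceil,$$

$$\varepsilon_s=\frac{\varepsilon}{(s+1)^2},\qquad\ell_s=\log\frac n{\varepsilon_s},\qquad\eta_0=\frac{\varepsilon^3}{\ell^2},\qquad\eta_s=\frac{\varepsilon_s^2}{\ell_s^2}\quad(s\ge1).$$

**Construction 4.1**

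1. *Draw $G_0,\dots,G_T$ as in Lemma 4.3. Let $\mathcal A_T$ have a single block.*
2. *For $s=T,\dots,1$:*
   - *Apply Lemma 4.1 to $(\mathcal A_s,G_s)$ with $\eta=\eta_s$ and $\gamma=\varepsilon_s$, obtaining $R^s,\phi^s,\lambda^s,\Lambda_s,B_s$.*
   - *In each block, apply Lemma 4.2 to $R^s$ with $\tau=\eta_s$ and fresh Gumbel variables, obtaining scores $f^s_y$ and centers $y_s(i)$.*
   - *Let the blocks of $\mathcal A_{s-1}$ be the sets of hypotheses that share a center.*
3. *Apply Lemma 4.1 to $(\mathcal A_0,G_0)$ with $\eta=\eta_0$ and $\gamma=\varepsilon$, obtaining $R^0,\phi^0,\lambda^0,\Lambda_0$.*
4. *For $M>1$, let $Q_M(i|x)\propto e^{S_i(x)}$, where*

$$S_i(x)=\log\big(P(i)R^0_i(x_{G_0})\big)-\sum_{j\in G_0}\phi^0_{ij}x_j+\sum_{s=1}^TM^s\Big(f^s_{y_s(i)}(x_{G_s})-\eta_s\sum_{j\in G_s}\phi^s_{ij}x_j\Big).$$

Step 2 is legitimate: $B_s\le9\ell_s$, so $\eta_sB_s\log n\le9\varepsilon_s^2$. A center lies in the same block of $\mathcal A_s$ as its hypothesis, so $\mathcal A_{s-1}$ refines $\mathcal A_s$.

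## 4.4 Proof of Theorem 4.1

Expectations in this proof include the randomness of the construction.

**Size.** The score $S_i$ is affine in $x$, so $Q_M$ comes from a simple Bayes model by Equation 2.1. The coefficient of $x_j$ is $\lambda^0_{ij}$ for $j\in G_0$, and $M^s\eta_s\lambda^s_{y_s(i)j}$ for $j\in G_s$. Thus a feature in $G_s$ has at most $|\Lambda_s|$ values, whatever $M$ is. Let $K=\varepsilon^{-3}\ell^2\log(mn/\varepsilon)$. Lemma 4.1 gives $|\Lambda_0|\le CK$ and $|\Lambda_s|\le C(s+1)^7K$. Hence

$$\mathbb E\,\frac1m\sum_{s\ge0}|G_s||\Lambda_s|\le|\Lambda_0|+\sum_{s\ge1}2^{-s}|\Lambda_s|\le CK.\tag{4.2}$$

**Spread.** Let $u_s=\mathbb EV(\mathcal A_s,G_s)$ and $\Delta_s=\mathbb E\sum_iP(i)\,d_{G_s}(P_i,R^s_i)^2$. Lemma 4.1(b) gives

$$\Delta_s\le C(\eta_s^2u_s+\varepsilon_s^2).$$

Two hypotheses $i,i'$ in one block of $\mathcal A_{s-1}$ share a center $y$. Apply the triangle inequality along $P_i,R^s_i,R^s_y,R^s_{i'},P_{i'}$. In the definition of spread, both $i$ and $i'$ are distributed according to the prior. Using $d^2\le\mathrm{KL}/2$ and Lemma 4.2(a), we obtain

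$$\mathbb EV(\mathcal A_{s-1},G_s)\le8\big(\Delta_s+\eta_s^{-1}\log n\big).$$

Lemma 4.3(a) holds for all pairs at once, so it applies even though the grouping is random. It gives

$$u_{s-1}\le C\rho_s\big(\eta_s^2u_s+\ell_s^3/\varepsilon_s^2\big).\tag{4.3}$$

We claim that $u_s\le C_1\ell_s^3/\varepsilon_s^2$ for $s\ge1$, where $C_1$ is a suitable absolute constant. For $s=T$, we have $u_T\le\mathbb E|G_T|\le1$. If the claim holds at $s$, then $\eta_s^2u_s\le C_1\varepsilon^2\le1$ for small $\varepsilon$. Also $\ell_s^3/\varepsilon_s^2\le C\ell_{s-1}^3/\varepsilon_{s-1}^2$. So for $s\ge2$, Equation 4.3 gives the claim at $s-1$ with a constant that does not depend on $C_1$.

At $s=1$, Equation 4.3 gives $u_0\le C\ell^4/\varepsilon^4$. Consequently, $\Delta_s\le C\varepsilon_s^2$ for every $s\ge0$. Viewing $P$ and $R^s$ as laws of $(h,x_{G_s})$, we conclude that

$$\mathbb E\,\mathrm{TV}(P,R^s)\le C\varepsilon_s.\tag{4.4}$$

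**The limit of large $M$.** Almost surely, for every $x$, distinct centers in a block have distinct scores. Given $x$, start from the single block of $\mathcal A_T$. At each level $s$, pass to the sub-block whose center has the largest score $f^s_y(x_{G_s})$. Call the final block $\hat A(x)\in\mathcal A_0$.

Suppose $i$ and $i'$ share a block of $\mathcal A_s$ but not of $\mathcal A_{s-1}$. Then

$$S_i-S_{i'}=M^s\big(f^s_{y_s(i)}-f^s_{y_s(i')}\big)+O(M^{s-1}).$$

If instead they share a block of $\mathcal A_0$, then $S_i-S_{i'}$ is their posterior log odds under $R^0$. Hence, as $M\to\infty$,

$$Q_M(\cdot|x)\to Q_\infty(\cdot|x)=R^0\big(\cdot\mid x_{G_0},\,h\in\hat A(x)\big).$$

**Loss.** Let $A$ be the block of the true hypothesis $h$ in $\mathcal A_0$. If $\hat A(x)\ne A$, then at some level $s$ the maximizer of $f^s_y$ over the true block of $\mathcal A_s$ differs from $y_s(h)$. By Lemma 4.2(b) and Equation 4.4,

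$$\Pr(\hat A(x)\ne A)\le\sum_{s\ge1}C\varepsilon_s\le C\varepsilon.\tag{4.5}$$

The posterior $P(\cdot|x)$ is the conditional mean of $P(\cdot|x,A)$ given $x$. By convexity, the loss of $Q_\infty$ is at most the mean distance between $P(\cdot|x,A)$ and $Q_\infty(\cdot|x)$. We bound this distance in three steps.

i. *From $P(\cdot|x,A)$ to $P(\cdot|x_{G_0},A)$.* Since $A$ is a function of $h$, we have $I(h;x\mid x_{G_0},A)\le I(h;x\mid x_{G_0})$. By Pinsker's inequality and Lemma 4.3(b), the mean distance is at most $\sqrt{\alpha\log n}\le\varepsilon$.

ii. *From there to $R^0(\cdot|x_{G_0},A)$.* The mean distance is at most $C\varepsilon$, by Equations 4.1 and 4.4.

iii. *From there to $Q_\infty(\cdot|x)$.* The mean distance is at most $C\varepsilon$, by Equation 4.5.

By Markov's inequality and Equation 4.2, some outcome of the construction has size at most $CK$ and limiting loss at most $C\varepsilon$. There are finitely many $x$, so a finite $M$ gives loss at most $(C+1)\varepsilon$. □

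# 5 Conclusions and Future Work

For simple Bayes models with binary features, the value of approximate partitions depends on how the knowledge base is used. With complete evidence and bounded utilities, polylogarithmically many sets per feature always suffice. With the logarithmic score, or with unrestricted sequential diagnosis, rounding is already optimal in the worst case. Omitting features from local knowledge maps can fail to save more than a constant factor, even when six sets per partition represent the model exactly.

The results have limitations:

- *They are asymptotic.* The constants are not optimized, and the bounds give no useful estimate at the scale of Pathfinder.
- *The constructed probabilities are not beliefs.* They are chosen for their joint effect on the posterior, and an expert could not be asked to assess them.
- *A gap remains.* For $m\ge n$, Theorems 3.2 and 4.1 differ by a factor $O(\log^2n)$.
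- *The lower bounds concern scoring rules and simple Bayes approximations.* I have not proved them for zero–one utility, or for knowledge bases with arcs among features.

Whether Theorem 4.1 extends to knowledge maps of bounded in-degree also remains open.

# A Proofs of Lemmas

## A.1 Proof of Lemma 4.1

Let $t_0=\gamma/\sqrt m$ and $t_{r+1}=t_r+\eta\min(1,t_r)$. Let $\Lambda$ consist of 0 and the numbers $\pm t_r$ with $t_r\le B$. It has $O(\eta^{-1}(\log(1/t_0)+B))$ elements, as required.

Fix $i$ and $j$. Write $p=p_{ij}$, and let $\bar p$ be the prior-weighted mean of the probabilities for feature $j$ over the block of $i$. Put $p'=(1-\eta^2)p+\eta^2\bar p$. By convexity of $H^2$,

$$H(p,p')\le\eta H(p,\bar p),\qquad H(p',\bar p)\le H(p,\bar p).$$

Both $p'/\bar p$ and $(1-p')/(1-\bar p)$ lie in $[\eta^2,1/\mu]$. So, with $\phi=\operatorname{logit}\bar p$, the offset $t=\operatorname{logit}p'-\phi$ has $|t|\le B$. Round $t$ toward zero to $\lambda\in\Lambda$, and set $r_{ij}=\sigma(\phi+\lambda)$. This gives part a.

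Let $\vartheta(u)=\arcsin\sqrt{\sigma(\phi+u)}$. The squared Hellinger distance between $\sigma(\phi+u)$ and $\sigma(\phi+u')$ is $1-\cos(\vartheta(u)-\vartheta(u'))$. So the distance lies between $2/\pi$ and $1/\sqrt2$ times the difference of angles. The derivative $\vartheta'(u)=\frac12\sqrt{v(\phi+u)}$ is at most $1/4$, and changes by at most a factor $\sqrt e$ over a unit interval.

If $|t|<t_0$, then $H(p',r_{ij})\le t_0$. Otherwise $|t-\lambda|\le\eta\min(1,|t|)$, and so

$$|\vartheta(t)-\vartheta(\lambda)|\le\sqrt e\,\eta\min(1,|t|)\,\vartheta'(t)\le e\eta\,|\vartheta(t)-\vartheta(0)|.$$

In both cases, $H(p,r_{ij})\le C\eta H(p,\bar p)+t_0$. By convexity, $H^2(p,\bar p)$ is at most the mean of $H^2(p_{ij},p_{i'j})$ over $i'$ in the block. Squaring, summing over $j$, and averaging over $i$ gives part b. □

## A.2 Proof of Lemma 4.2

Fix $i$. Let $\kappa_y=\tau\,\mathrm{KL}(R_i\|R_y)$, $W=\sum_ye^{-\kappa_y}$, and $\nu(y)=e^{-\kappa_y}/W$. Since $\kappa_i=0$, we have $W\ge1$. The center $y(i)$ maximizes $g_y-\kappa_y$, so it has law $\nu$. The mean of $\kappa_y$ under $\nu$ equals the entropy of $\nu$ minus $\log W$, which is at most $\log n$. This proves part a.

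Put $D_{yj}=\operatorname{logit}r_{yj}-\operatorname{logit}r_{ij}$ and $Y_y=\tau\sum_jD_{yj}(x_j-r_{ij})$. Up to a term common to all $y$, we have $f_y(x)=g_y-\kappa_y+Y_y$. The variables $e^{-g_y}$ are independent unit exponentials. So, given $x$, both maximizers equal $y$ with probability

$$\Big[\sum_{y'}e^{\kappa_y-\kappa_{y'}}\max\big(1,e^{Y_{y'}-Y_y}\big)\Big]^{-1}=\frac{\nu(y)}{\mathbb E_{y'\sim\nu}\max(1,e^{Y_{y'}-Y_y})}.$$

Let $Y=Y_{y'}-Y_y$, with $y,y'\sim\nu$ and $x\sim R_i$ independent. Since $1/u\ge2-u$, the maximizers differ with probability at most $\mathbb E(e^Y-1)_+$. Also $\mathbb EY=0$, so $\mathbb Ee^Y\ge1$. Therefore

$$\big(\mathbb E(e^Y-1)_+\big)^2\le\mathbb E(e^Y-1)^2\le\mathbb Ee^{2Y}-1.$$

Equation 3.1 gives $\sum_jD_{yj}^2r_{ij}(1-r_{ij})\le4B\,\mathrm{KL}(R_i\|R_y)$. We may assume $32\tau B\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then yields

$$\mathbb E_xe^{\pm4Y_y}\le e^{64\tau B\kappa_y}.$$

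With $a=32\tau B$, the Cauchy–Schwarz inequality gives $\mathbb E_xe^{2Y}\le e^{a(\kappa_y+\kappa_{y'})}$. By Hölder's inequality,

$$\mathbb E_\nu e^{a\kappa_y}=W^{-1}\sum_y(e^{-\kappa_y})^{1-a}\le n^aW^{-a}\le n^a.$$

Hence $\mathbb Ee^{2Y}-1\le n^{2a}-1\le C\tau B\log n$, which proves part b. □

## A.3 Proof of Lemma 4.3

Fix $i,i'$, and let $a_j=H^2(p_{ij},p_{i'j})\in[0,1]$. Let $\alpha_s=\Pr(j\in G_s)$ and $t=1/\rho_s$, so that $4t\alpha_{s-1}\le\alpha_s$. Then

$$\mathbb E\exp\big(ta_j\mathbf 1[j\in G_{s-1}]-a_j\mathbf 1[j\in G_s]\big)\le1+2t\alpha_{s-1}a_j-\alpha_sa_j/2\le1.$$

Let $U_s$ be the maximum of $t\,d_{G_{s-1}}^2-d_{G_s}^2$ over all pairs. Independence over features gives $\mathbb Ee^{U_s}\le n^2$, and Jensen's inequality gives part a.

For part b, the features are independent given $h$. So, for $j\notin S$,

$$I(h;x_j\mid x_S)=\operatorname{Ent}(x_j\mid x_S)-\operatorname{Ent}(x_j\mid h),$$

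where $\operatorname{Ent}$ denotes entropy. This quantity does not increase as $S$ grows. The chain rule therefore gives

$$I(h;x\mid x_{G_0})\le\sum_{j\notin G_0}I(h;x_j\mid x_1,\dots,x_{j-1}).$$

Each feature lies outside $G_0$ with probability at most $\alpha$. The mean of the right side is thus at most $\alpha I(h;x)\le\alpha\log n$. □
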